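\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Asynchronous GMC-GRPO: A Pathwise Ratio Bound\\ and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous reinforcement learning trains a language model on rollouts drawn from outdated policies. \citet{he2026} proved that GRPO with group mass capping (GMC-GRPO) converges in this setting, with the delay entering through its fourth moment. We give a short, self-contained proof of their theorem, under the same assumptions and for all step sizes and thresholds. It rests on a deterministic observation. The logarithm of every importance ratio is at most a constant times the parameter drift, so the fraction of a group that the cap removes is at most quadratic in that drift. The proof needs no divergence between policies, no moment calculation for the score, and no smoothness theorem for the objective. Changing one line gives the corresponding theorem for TIC-GRPO. A brief additional argument shows that the delay-regularity assumption can be dropped.
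\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly post-trained by reinforcement learning (RL). In GRPO \citep{shao2024} and its relatives, the model samples a group of responses to each prompt and moves toward those that score better than the rest.

In \textbf{asynchronous} systems, generation and optimization run at the same time \citep{noukhovitch2025,fu2025}. The learner therefore receives \emph{stale} rollouts. Importance ratios correct for staleness exactly, but they can be very large, and capping them biases the update.

\citet{he2026} proposed GMC-GRPO, which caps the average ratio of each group at $1+\eps$. Their main theorem bounds the average squared gradient over $N$ steps of size $\eta$ by
\begin{equation}\label{eq:rate}
O\!\left(\frac1{\eta N}+(1+\eps)\eta+\frac{(1+\eps)^3}{\log^2(1+2\eps)}\,\eta^4\overline\tau_4\right),
\end{equation}
where $\overline\tau_4$ is the averaged fourth moment of the delay. Their proof estimates the second moment of the score by orthogonality and entropy, deduces that the objective is smooth, and passes from bias to drift through the Kullback--Leibler (KL) divergence. We ask:

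\medskip
\textit{Can this rate be obtained from bounds that hold for each response separately?}
\medskip

It can. Our contributions are the following.
\begin{itemize}
\item \textbf{Pathwise bounds.} One Taylor inequality for the negative log-likelihood gives a bound on the score, a bound on the importance ratios, and an ascent inequality (Lemma~\ref{lem:lik}).
\item \textbf{A short convergence proof.} These bounds, and the fact that an importance ratio has mean one, control the second moment and the bias of the update (Proposition~\ref{prop:cap}). The rate \eqref{eq:rate} follows (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:lik} and~\ref{app:main}.
\item \textbf{Extensions.} The same proof covers TIC-GRPO. With a different drift estimate, it also removes the delay-regularity assumption and the factor $(1+\eps)^3$ (Theorem~\ref{thm:free}).
\end{itemize}

\noindent\textbf{Related Work.}
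The algorithm, the assumptions and the rate \eqref{eq:rate} are due to \citet{he2026}, who build on the trajectory-level analysis of \citet{pang2025}. We know of no other proof of this rate. We keep the outer frame of their argument: a telescoping estimate of the kind standard in nonconvex optimization \citep{ghadimi2013}, the bound on the bias by the removed importance mass, and the combination of a pathwise and a mean-square bound on the drift. What we replace are the three estimates that feed this frame.

Our tools are classical. The self-bounding property of smooth nonnegative functions, which He et al.\ also use, and the resulting Lipschitz bound on sublevel sets can be found in \citet{srebro2010}. Bounding a nonnegative expected reward from below by log-likelihoods is the idea of EM policy search \citep{dayan1997}, and we use it in the form of \citet[Lemmas~1--3]{leroux2016}. \citet{doering2026} control clipped PPO gradients through parameter distances under a bounded-score assumption, and \citet{rad2026} observe that clipping is inactive for small steps. Theorem~\ref{thm:free} uses the queueing argument of \citet{lindley1952} and \citet{kingman1962}. Everything we need from these works is proved below.

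\section{Preliminaries}

\subsection{RL Post-Training}

We work in the setting of \citet{he2026}, and all norms are Euclidean. For a prompt $x$, a response $y\in\cA^T$ over a finite vocabulary $\cA$ has likelihood $\pi_\theta(y\mid x)=\prod_{t=1}^T\pi_\theta(y_t\mid x,y_{<t})>0$, where $\theta\in\mathbb R^d$. Given a prompt distribution $\mathcal D$ and rewards $r(x,y)\in[0,R]$, set
\[
J(\theta):=\E_{x\sim\mathcal D}\sum_y r(x,y)\,\pi_\theta(y\mid x),\qquad J^\star:=\sup_\theta J(\theta).
\]
We take $R>0$ and $|\cA|\ge2$, since otherwise $J$ is constant.

\begin{assumption}[Lipschitz token scores]\label{as:lip}
Each map $\theta\mapsto\nabla\log\pi_\theta(y_t\mid x,y_{<t})$ is $L$-Lipschitz on $\mathbb R^d$, where $L>0$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cov}
At every iterate $\theta_n$, all token probabilities are at least $1/\cC$.
\end{assumption}

\subsection{Asynchronous Rollouts and Group-Mass Capping}

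At step $n\ge0$ the learner receives $B$ groups. Group $b$ has a prompt $x^{(b)}$, a random delay $\tau_n^{(b)}\in\{0,\dots,n\}$, and $G\ge2$ responses $y^{(b,i)}$ with rewards $r^{(b,i)}$. Its importance ratios and leave-one-out advantages are
\[
\rho_n^{(b,i)}:=\frac{\pi_{\theta_n}(y^{(b,i)}\mid x^{(b)})}{\pi_{\theta_{n-\tau_n^{(b)}}}(y^{(b,i)}\mid x^{(b)})},
\qquad
\widehat A^{(b,i)}:=r^{(b,i)}-\frac1{G-1}\sum_{j\ne i}r^{(b,j)}\in[-R,R].
\]
Fix $\eps>0$, and write $c:=1+\eps$ and $\overline\rho_n^{(b)}:=G^{-1}\sum_i\rho_n^{(b,i)}$. GMC-GRPO takes the step $\theta_{n+1}=\theta_n+\eta g_n$, where
\begin{equation}\label{eq:update}
g_n:=\frac1{TBG}\sum_{b,i}w_n^{(b,i)}\rho_n^{(b,i)}\widehat A^{(b,i)}\,\nabla\log\pi_{\theta_n}(y^{(b,i)}\mid x^{(b)}),
\qquad
w_n^{(b,i)}:=\min\bigl\{1,c/\overline\rho_n^{(b)}\bigr\}.
\end{equation}
Let $g_n^{\mathrm{IS}}$ be the same expression with all weights $w_n^{(b,i)}$ equal to one. The $\sigma$-field $\cF_n^-$ represents the history before this batch arrives, including $\theta_0,\dots,\theta_n$. Adding the prompts and delays of the batch gives $\cH_n\supseteq\cF_n^-$.

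\begin{assumption}[Asynchronous sampling]\label{as:async}
For all $n$ and $b$:
\begin{itemize}
\item[(a)] given $\cH_n$, the responses of group $b$ are independent with law $\pi_{\theta_{n-\tau_n^{(b)}}}(\cdot\mid x^{(b)})$;
\item[(b)] $\E[g_n^{\mathrm{IS}}\mid\cF_n^-]=T^{-1}\nabla J(\theta_n)$;
\item[(c)] (delay regularity) $\E[\norm{\theta_n-\theta_{n-t}}^2\mid\tau_n^{(b)}=t]=\E\norm{\theta_n-\theta_{n-t}}^2$ if $\Pr(\tau_n^{(b)}=t)>0$.
\end{itemize}
\end{assumption}

The proof of Theorem~\ref{thm:main} uses part (a) only through the identity
\begin{equation}\label{eq:meanone}
\E[\rho_n^{(b,i)}\mid\cH_n]=\sum_y\pi_{\theta_n}(y\mid x^{(b)})=1.
\end{equation}

\section{Pathwise Control of the Second Moment and the Bias}

We first record what the assumptions say about a single response, and then apply this to the capped update. Two constants appear throughout:
\[
\Lambda:=T\sqrt{2L\log\cC},\qquad K:=R\Lambda/T=R\sqrt{2L\log\cC}.
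\]

\begin{lemma}[Likelihood bounds]\label{lem:lik}
Under Assumptions~\ref{as:lip} and~\ref{as:cov}, for all $x,y$, all iterates $\theta_m,\theta_n$, and all $\theta,v\in\mathbb R^d$,
\begin{align}
\norm{\nabla\log\pi_{\theta_n}(y\mid x)}&\le\Lambda,\label{eq:score}\\
\log\frac{\pi_{\theta_n}(y\mid x)}{\pi_{\theta_m}(y\mid x)}&\le\Lambda\norm{\theta_n-\theta_m},\label{eq:ratio}\\
J(\theta+v)&\ge J(\theta)+\ip{\nabla J(\theta)}{v}-\tfrac12RTL\norm v^2.\label{eq:ascent}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:lik}. By \eqref{eq:ratio}, no log-ratio in group $b$ exceeds the scaled drift
\[
z_n^{(b)}:=\Lambda\norm{\theta_n-\theta_{n-\tau_n^{(b)}}},
\]
whichever responses are drawn. The cap is therefore inactive until $z_n^{(b)}$ passes $\log c$. Beyond that point it removes at most a fraction $h(z_n^{(b)})$ of the group, where
\begin{equation}\label{eq:ramp}
h(z):=\min\{1,(z-\log c)_+\}\le\frac{z^2}{4\log c}.
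\end{equation}
The inequality in \eqref{eq:ramp} follows from $(z-2\log c)^2\ge0$.

\begin{proposition}[Effect of the cap]\label{prop:cap}
Let $\beta_n:=\E[g_n\mid\cF_n^-]-T^{-1}\nabla J(\theta_n)$. Under Assumptions~\ref{as:lip}, \ref{as:cov} and~\ref{as:async}(a,b),
\begin{gather}
\norm{g_n}\le cK,\qquad \E[\norm{g_n}\mid\cF_n^-]\le K,\qquad \E\norm{g_n}^2\le cK^2,\label{eq:moments}\\
\E\norm{\beta_n}^2\le\frac{K^2}B\sum_{b=1}^B\E\bigl[h(z_n^{(b)})^2\bigr].\label{eq:bias}
\end{gather}
\end{proposition}

\section{Convergence Analysis}

\subsection{Convergence Guarantees for GMC-GRPO}

We measure stationarity, initial suboptimality and delay by
\[
\mathcal G_N:=\frac1N\sum_{n=0}^{N-1}\E\norm{\nabla J(\theta_n)}^2,\quad
\Delta_0:=J^\star-\E J(\theta_0)\le R,\quad
\overline\tau_4:=\frac1{NB}\sum_{n=0}^{N-1}\sum_{b=1}^B\E\bigl[(\tau_n^{(b)})^4\bigr].
\]
As in \citet{he2026}, $O(\cdot)$ hides fixed problem constants. Ours depend only on $T$, $L$, $R$ and $\log\cC$.

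\begin{theorem}[Convergence of asynchronous GMC-GRPO; \citealp{he2026}]\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:async} hold. For all $\eps,\eta>0$ and $N\ge1$,
\begin{equation}\label{eq:main}
\mathcal G_N\le\frac{2T\Delta_0}{\eta N}+T^2RLK^2\,c\eta+T^2K^6\Lambda^4\,\frac{c^3\eta^4\overline\tau_4}{16\log^2c}.
\end{equation}
In particular, $\mathcal G_N$ is of order \eqref{eq:rate}. The step size
\[
\eta^\star\asymp\min\left\{\frac1{\sqrt{(1+\eps)N}},\ \left(\frac{\log^2(1+2\eps)}{(1+\eps)^3\overline\tau_4N}\right)^{1/5}\right\}
\]
gives
\[
\mathcal G_N=O\left(\sqrt{\frac{1+\eps}N}+\left(\frac{(1+\eps)^3\overline\tau_4}{\log^2(1+2\eps)N^4}\right)^{1/5}\right).
\]
If $\overline\tau_4=0$, the second entry of the minimum is $+\infty$, and the rate is $O(N^{-1/2})$ for fixed $\eps$.
\end{theorem}

Appendix~\ref{app:refine} proves two refinements, neither of which is needed for Theorem~\ref{thm:main}. The first allows the delays to depend arbitrarily on the learner's path.

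\begin{theorem}[Convergence without delay regularity]\label{thm:free}
Under Assumptions~\ref{as:lip}, \ref{as:cov} and~\ref{as:async}(a,b), for all $\eps,\eta>0$ and $N\ge1$,
\[
\mathcal G_N=O\left(\frac1{\eta N}+(1+\eps)\eta+\frac{\eta^4\overline\tau_4}{\log^2(1+2\eps)}\right).
\]
\end{theorem}

The second concerns the hidden constants. Those in \eqref{eq:main} contain higher powers of $T$ and $\log\cC$ than the ones computed in the appendix of \citet{he2026}. Inserting two of their averaged estimates into our proof closes this gap.

\begin{proposition}[Sharper constants]\label{prop:const}
Under the conditions of Theorem~\ref{thm:main},
\[
\mathcal G_N\le\frac{2T\Delta_0}{\eta N}+2TL^2R^3\log|\cA|\;c\eta+2T^3L^5R^6\log|\cA|\,(\log\cC)^2\,\frac{c^3\eta^4\overline\tau_4}{\log^2c}.
\]
\end{proposition}

Compared with the fourth-order bound in their Theorem~3, the second term is smaller by a factor $4(2\log|\cA|+1)$ and the third by a factor of at least $16$.

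\subsection{Proof Outline and the Source of the Simplification}

Summing the ascent inequality \eqref{eq:ascent} reduces Theorem~\ref{thm:main} to bounds on $\E\norm{g_n}^2$ and $\E\norm{\beta_n}^2$. The first is \eqref{eq:moments}. By \eqref{eq:ramp} and \eqref{eq:bias}, the second is of order $\E z^4/\log^2c$. The drift $z$ accumulated over $\tau$ steps is of order $\eta\tau$, which explains the term $\eta^4\overline\tau_4$. The table shows the three places where the argument departs from the original.

\begin{center}\small
\begin{tabular}{@{}lp{0.50\linewidth}l@{}}
\toprule
Estimate & \citet{he2026} & This proof\\
\midrule
Ascent & Smoothness of $J$, from the score moment and differentiation of $\nabla\pi_\theta$ along segments (their Lemma~4) & $e^u\ge1+u$\\[2pt]
Second moment & Orthogonality of token scores, an entropy bound, and weighted Cauchy--Schwarz (their Lemmas~2 and~5) & $\norm{g_n}^2\le cK\norm{g_n}$\\[2pt]
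Bias & A tangent bound for $u\log u$, Jensen's inequality within the group, and the KL chain rule (their Lemmas~3 and~6) & $\rho\le e^z$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Comparison with TIC-GRPO}

The proof of Proposition~\ref{prop:cap} uses three properties of the weights: they lie in $[0,1]$, the average of $w\rho$ in each group is at most $c$, and $1-w\le h(z)$. The version of TIC-GRPO analyzed by \citet{he2026} has $w=\mathbf 1\{\rho\le c\}$. It satisfies the first two properties, and \eqref{eq:ratio} replaces the third by
\[
1-w\le\mathbf 1\{z>\log c\}\le z^2/\log^2c.
\]
Hence \eqref{eq:main} holds for TIC-GRPO with $\log^4c$ in place of $16\log^2c$. Their Theorem~2 has the denominator $(\log c-1+1/c)^2$, which is at most $\frac14\log^4c$ because $e^{-u}\le1-u+u^2/2$ for $u\ge0$. That theorem therefore follows as well. The gap between $\eps^{-2}$ and $\eps^{-4}$ arises because the removed fraction is bounded by a ramp for GMC and by a step for TIC.

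\section{Conclusions and Limitations}

Lipschitz scores and coverage force a deterministic bound on every importance ratio, and this bound is enough to obtain the convergence rate of asynchronous GMC-GRPO. Because it treats each response in the worst case, the short proof has larger hidden constants, and recovering the original ones takes the extra estimates of Proposition~\ref{prop:const}. For the same reason it does not detect concentration within a group. We do not revisit the separate group-size refinement of \citet[Corollary~2]{he2026}.

\appendix

\section{Technical Preliminaries}\label{app:lik}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Fix $x,y$, and write $\pi_\theta:=\pi_\theta(y\mid x)$ and $f(\theta):=-\log\pi_\theta\ge0$. By Assumption~\ref{as:cov}, $f\le T\log\cC$ at the iterates. By Assumption~\ref{as:lip}, $\nabla f$ is $TL$-Lipschitz, so
\begin{equation}\label{eq:taylor}
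f(\theta+v)\le f(\theta)+\ip{\nabla f(\theta)}{v}+\tfrac12TL\norm v^2.
\end{equation}

\emph{Score.} Taking $v=-\nabla f(\theta)/(TL)$ and using $f\ge0$ gives $\norm{\nabla f}^2\le2TLf$. This proves \eqref{eq:score}.

\emph{Ratio.} By this gradient bound, the right side of \eqref{eq:taylor} is at most $\bigl(\sqrt{f(\theta)}+\sqrt{TL/2}\,\norm v\bigr)^2$. Hence
\[
\sqrt{f(\theta_m)}-\sqrt{f(\theta_n)}\le\sqrt{TL/2}\,\norm{\theta_m-\theta_n}.
\]
Multiplying by $\sqrt{f(\theta_m)}+\sqrt{f(\theta_n)}\le2\sqrt{T\log\cC}$ gives \eqref{eq:ratio}.

\emph{Ascent.} By $e^u\ge1+u$, \eqref{eq:taylor} and $\nabla\pi_\theta=-\pi_\theta\nabla f(\theta)$,
\[
\pi_{\theta+v}=\pi_\theta\,e^{f(\theta)-f(\theta+v)}\ge\pi_\theta+\ip{\nabla\pi_\theta}{v}-\tfrac12TL\norm v^2\,\pi_\theta.
\]
Multiply by $r(x,y)\ge0$, sum over $y$, average over $x$, and use $J(\theta)\le R$ in the last term to get \eqref{eq:ascent}. The gradient commutes with the average over $x$ because $\norm{\nabla\pi_\theta}\le e^{-f}\sqrt{2TLf}\le\sqrt{TL}$ for all $\theta,x,y$.
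\end{proof}

\section{Convergence Analysis of GMC-GRPO}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
By \eqref{eq:update}, \eqref{eq:score} and $|\widehat A^{(b,i)}|\le R$,
\begin{equation}\label{eq:mass}
\norm{g_n}\le\frac K{BG}\sum_{b,i}w_n^{(b,i)}\rho_n^{(b,i)},
\qquad
\norm{g_n-g_n^{\mathrm{IS}}}\le\frac K{BG}\sum_{b,i}\bigl(1-w_n^{(b,i)}\bigr)\rho_n^{(b,i)}.
\end{equation}
The average of $w\rho$ in each group is at most $c$, so $\norm{g_n}\le cK$. Since $w\le1$, \eqref{eq:meanone} gives $\E[\norm{g_n}\mid\cF_n^-]\le K$. Thus $\E\norm{g_n}^2\le cK\,\E\norm{g_n}\le cK^2$, which proves \eqref{eq:moments}.

For the bias, write $z=z_n^{(b)}$. By \eqref{eq:ratio} we have $\overline\rho_n^{(b)}\le e^z$, so
\[
w_n^{(b,i)}\ge\min\{1,ce^{-z}\}=e^{-(z-\log c)_+}\ge1-h(z).
\]
As $z$ is $\cH_n$-measurable, \eqref{eq:mass} and \eqref{eq:meanone} give
\[
\E\bigl[\norm{g_n-g_n^{\mathrm{IS}}}\mid\cH_n\bigr]\le\frac KB\sum_bh(z_n^{(b)}).
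\]
By Assumption~\ref{as:async}(b), $\beta_n=\E[g_n-g_n^{\mathrm{IS}}\mid\cF_n^-]$. The tower property and Jensen's inequality now give \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: drift.} Fix $t$ with $\Pr(\tau_n^{(b)}=t)>0$. The difference $\theta_n-\theta_{n-t}$ is a sum of $t$ steps $\eta g_s$. By \eqref{eq:moments} and the triangle inequality, applied pathwise and in $L^2$,
\[
\norm{\theta_n-\theta_{n-t}}\le cK\eta t,\qquad\E\norm{\theta_n-\theta_{n-t}}^2\le cK^2\eta^2t^2.
\]
With Assumption~\ref{as:async}(c), these bounds give
\begin{equation}\label{eq:drift}
\E\bigl[\norm{\theta_n-\theta_{n-t}}^4\mid\tau_n^{(b)}=t\bigr]\le(cK\eta t)^2\,\E\norm{\theta_n-\theta_{n-t}}^2\le c^3K^4\eta^4t^4.
\end{equation}
Average over the delay, and then over $b$ and $n$. By \eqref{eq:bias} and \eqref{eq:ramp},
\begin{equation}\label{eq:avgbias}
\frac1N\sum_{n=0}^{N-1}\E\norm{\beta_n}^2\le K^6\Lambda^4\,\frac{c^3\eta^4\overline\tau_4}{16\log^2c}.
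\end{equation}

\emph{Step 2: telescoping.} By the definition of $\beta_n$ and Young's inequality,
\[
\E\bigl[\ip{\nabla J(\theta_n)}{g_n}\mid\cF_n^-\bigr]
=\frac1T\norm{\nabla J(\theta_n)}^2+\ip{\nabla J(\theta_n)}{\beta_n}
\ge\frac1{2T}\norm{\nabla J(\theta_n)}^2-\frac T2\norm{\beta_n}^2.
\]
Apply \eqref{eq:ascent} with $\theta=\theta_n$ and $v=\eta g_n$, take expectations, sum over $n<N$, and multiply by $2T/(\eta N)$:
\begin{equation}\label{eq:tele}
\mathcal G_N\le\frac{2T\Delta_0}{\eta N}+\frac{T^2}N\sum_{n=0}^{N-1}\Bigl(RL\eta\,\E\norm{g_n}^2+\E\norm{\beta_n}^2\Bigr).
\end{equation}
Inserting \eqref{eq:moments} and \eqref{eq:avgbias} proves \eqref{eq:main}. The order \eqref{eq:rate} follows since $\log(1+2\eps)\le2\log c$.

\emph{Step 3: step size.} Put $D:=c^3\overline\tau_4/\log^2(1+2\eps)$, so that $\eta^\star\asymp\min\{(cN)^{-1/2},(DN)^{-1/5}\}$. Then $c\eta^\star$ and $D(\eta^\star)^4$ are both $O(1/(\eta^\star N))$, and $1/(\eta^\star N)\asymp\max\{\sqrt{c/N},(D/N^4)^{1/5}\}$. This includes the case $D=0$.
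\end{proof}

\section{Refinements of the Main Bound}\label{app:refine}

Both refinements start from \eqref{eq:tele}, whose proof does not use delay regularity.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $m_n:=\norm{g_n}/K$, and define $W_0:=0$ and $W_{n+1}:=(W_n+m_n-2)_+$. Since $W_n$ is a function of $\theta_0,\dots,\theta_n$, it is $\cF_n^-$-measurable. By \eqref{eq:moments}, $\E[m_n\mid\cF_n^-]\le1$ and $\E(m_n-2)^2\le c+4\le5c$. Therefore
\[
\E W_{n+1}^2\le\E(W_n+m_n-2)^2\le\E W_n^2-2\,\E W_n+5c,
\]
and summing gives $N^{-1}\sum_{n<N}\E W_n\le5c/2$.

Because $m_s\le2+W_{s+1}-W_s$, we have $\sum_{s=n-t}^{n-1}m_s\le2t+W_n$ for all $t\le n$ simultaneously. With $\kappa:=K\Lambda$, it follows that $z_n^{(b)}\le\kappa\eta(2\tau_n^{(b)}+W_n)$. The function $h^2$ is nondecreasing and $2$-Lipschitz, so \eqref{eq:ramp} gives
\[
h(z_n^{(b)})^2\le h(2\kappa\eta\tau_n^{(b)})^2+2\kappa\eta W_n\le\frac{(\kappa\eta\tau_n^{(b)})^4}{\log^2c}+2\kappa\eta W_n.
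\]
Combining this with \eqref{eq:moments}, \eqref{eq:bias} and \eqref{eq:tele} yields
\[
\mathcal G_N\le\frac{2T\Delta_0}{\eta N}+T^2K^2(RL+5\kappa)\,c\eta+T^2K^2\kappa^4\,\frac{\eta^4\overline\tau_4}{\log^2c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
The two estimates below are condensed from Lemmas~2, 3, 5 and~6 of \citet{he2026}.

\emph{Second moment.} Let $s_t:=\nabla\log\pi_\theta(y_t\mid x,y_{<t})$. The score argument of Appendix~\ref{app:lik}, applied to one token, gives $\norm{s_t}^2\le-2L\log\pi_\theta(y_t\mid x,y_{<t})$. Under $\pi_\theta$ the $s_t$ are martingale differences, because $\sum_{a\in\cA}\nabla\pi_\theta(a\mid x,y_{<t})=0$. A distribution on $\cA$ has entropy at most $\log|\cA|$, so
\[
\E_{y\sim\pi_\theta}\norm{\nabla\log\pi_\theta(y\mid x)}^2=\sum_t\E_{y\sim\pi_\theta}\norm{s_t}^2\le2TL\log|\cA|.
\]
Cauchy--Schwarz with weights $w\rho$, together with the cap and $w\le1$, gives
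\[
\norm{g_n}^2\le\frac{cR^2}{T^2BG}\sum_{b,i}\rho_n^{(b,i)}\norm{\nabla\log\pi_{\theta_n}(y^{(b,i)}\mid x^{(b)})}^2.
\]
Given $\cH_n$, the factor $\rho_n^{(b,i)}$ changes the sampling law to $\pi_{\theta_n}$. Hence $\E\norm{g_n}^2\le cV$ with $V:=2R^2L\log|\cA|/T$, and the right side of \eqref{eq:drift} may be replaced by $c^3K^2V\eta^4t^4$.

\emph{Bias.} The average of $(1-w)\rho$ in group $b$ is $(\overline\rho_n^{(b)}-c)_+\le G^{-1}\sum_i(\rho_n^{(b,i)}-c)_+$. For $u>0$,
\[
(u-c)_+\log c\le\int_1^u\log s\,\mathrm ds=u\log u-u+1.
\]
Write $\theta':=\theta_{n-\tau_n^{(b)}}$, and let $f$ be as in Appendix~\ref{app:lik} with $x=x^{(b)}$. By \eqref{eq:meanone}, \eqref{eq:taylor} and $\E_{y\sim\pi_{\theta_n}}\nabla f(\theta_n)=0$,
\[
\E\bigl[(\rho_n^{(b,i)}-c)_+\mid\cH_n\bigr]\log c\le\E_{y\sim\pi_{\theta_n}}\bigl[f(\theta')-f(\theta_n)\bigr]\le\tfrac12TL\norm{\theta_n-\theta'}^2.
\]
Now \eqref{eq:mass}, Jensen's inequality and the improved form of \eqref{eq:drift} give
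\[
\frac1N\sum_{n=0}^{N-1}\E\norm{\beta_n}^2\le\left(\frac{KTL}{2\log c}\right)^2c^3K^2V\eta^4\overline\tau_4.
\]
Substituting this and $\E\norm{g_n}^2\le cV$ into \eqref{eq:tele}, with $K^2=2R^2L\log\cC$, proves the claim.
\end{proof}

\end{document}
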